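# The Optimal Pull-In Range of a Kuramoto Model with Large Inertia and Multirate Hebbian Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well Hebbian learning can synchronize all-to-all coupled Kuramoto oscillators with inertia. Each coupling strength is a weighted average of finitely many components, which learn at different rates and have the same enhancement factor $\alpha$. The pull-in range is the largest spread of intrinsic frequencies below which almost every solution phase-locks. For each fixed number $N\ge2$ of oscillators of mass $m$, we prove that the supremum of the pull-in range over all such rules is $(\pi/2+o(1))\,\alpha/\ln(m\alpha)$ as $m\alpha\to\infty$. Rules with geometrically spaced rates, chosen according to $m$ and $\alpha$, approach this value. By comparison, two heavy oscillators with constant coupling $\alpha$ have a pull-in range of order $\alpha(m\alpha)^{-1/2}$, and we show that the best rule with $n$ rates gives them order $\alpha(m\alpha)^{-1/(4n+2)}$. For the standard rule with one rate, we determine up to universal constants when every solution of the two-oscillator system locks. The required $\alpha$ grows like $m^{1/3}$ for large $m$. Uniformly in $N$, a threshold of the same order guarantees the locking of solutions whose order parameter stays above a fixed positive level.

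---

**Inertia obstructs synchronization. A heavy oscillator can keep rotating past its neighbors even when a stable phase-locked state is available, and the coupling that is needed to capture it grows with its mass. Plasticity works in the opposite direction. A coupling strength that adapts to the phases lags behind them, and this lag brakes their relative motion. We ask how much of the cost of inertia this brake can remove. In a Kuramoto model with Hebbian learning on several time scales, we find that it can remove all but a logarithm, and we compute the constant in front of that logarithm.**

## I. Introduction

Kuramoto oscillators with inertia describe flashing fireflies [1], Josephson junctions, and power grids. Their transition to synchrony is hysteretic [2], and drifting clusters can coexist with a phase-locked cluster [3]. We consider $N\ge2$ oscillators of mass $m>0$ with phases $\phi_i$ and intrinsic frequencies $\omega_i$:

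$$m\frac{d^2\phi_i}{dt^2}+\frac{d\phi_i}{dt}=\omega_i+\frac1N\sum_{j\ne i}K_{ij}\sin(\phi_j-\phi_i).\tag{1}$$

Under the standard Hebbian rule [4, 5], the coupling strength $K_{ij}$ relaxes to $\alpha\cos(\phi_j-\phi_i)$ at one rate $\beta$. Models of synapses often have several time scales [6, 7], so we allow

$$K_{ij}=\sum_{a=1}^np_aK^a_{ij},\qquad \frac{dK^a_{ij}}{dt}=\beta_a\big(\alpha\cos(\phi_j-\phi_i)-K^a_{ij}\big),\tag{2}$$

where $K^a_{ij}=K^a_{ji}$, the parameters $\alpha,\beta_a,p_a$ are positive, and $\sum_ap_a=1$. We call the list $(p_a,\beta_a)$ a *rule*. All rules have the same phase-locked configurations and the same limiting bound $\alpha$ on the coupling strengths.

A solution *locks* if all differences $\phi_i-\phi_j$ converge in $\mathbb R$. Let $\Delta:=\max_{i,j}|\omega_i-\omega_j|$. Adapting a term from the theory of phase-locked loops [8], we define the *pull-in range* $\Delta_N$ as the supremum of the numbers $\delta$ such that Lebesgue-almost every solution locks whenever $\Delta<\delta$. Two oscillators with constant coupling $\alpha$ form a damped pendulum, whose pull-in range is asymptotic to $\frac4\pi\sqrt{\alpha/m}$ for large $m\alpha$ (see [2, 3]).

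Ruangkriengsin and Porter [9] studied (1, 2) with one rate. For $N=2$, they found numerically a parameter region $\Omega_2$ in which equilibria coexist with persistent rotation and a region $\Omega_3$ in which all trajectories converge to equilibria. They asked how the boundary between these regions depends on inertia and what it reveals about larger systems.

Rigorous work on the locking of networks has mostly treated learning and inertia separately. Without inertia, there are sufficient conditions for synchronization [10, 11], results on the existence and stability of locked states [12, 13], and constructions of multiclusters [14]. Without learning, Ha and Ryoo [15] proved locking from generic initial phases at strong coupling, and Cho et al. [16] obtained an inertial version when the product of mass and coupling is small. Our main interest is the opposite limit.

Our main result (Theorem 4) is that, for each fixed $N\ge2$,

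$$\sup_{\text{rules}}\Delta_N=\Big(\frac\pi2+o(1)\Big)\frac{\alpha}{\ln(m\alpha)}\qquad\text{as }m\alpha\to\infty.\tag{3}$$

We also answer the question in [9] about the boundary of $\Omega_3$ up to universal constants (Theorem 3). Both results come from the *drag curve*

$$\mathcal T(v):=v+\frac\alpha2\sum_ap_a\frac{\beta_av}{\beta_a^2+v^2}.\tag{4}$$

For one rate, $\Delta=\mathcal T(v)$ is the approximate equation for the speed of a rotating pair that was derived in [9]. We prove that this two-oscillator curve controls the locking of $N$ oscillators.

Several classical ideas enter our analysis. Frequency-dependent damping is known to affect the retrapping of Josephson junctions [17]. Our upper bound in (3) uses a sum rule of Bode type [18], and our optimal rule resembles the relaxation spectra that produce nearly constant attenuation in seismology [19]. Our comparison of work and dissipation during phase slips is in the spirit of the Bakaev–Guzh technique (see [20]). The use of volume expansion near incoherence comes from the first-order model [15].

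In Section II, we derive an energy identity. We estimate the cost of a phase slip in Section III and deduce our locking criteria in Section IV. In Section V, we treat rules with a fixed number of rates. We prove (3) in Section VI and discuss open questions in Section VII. Appendix A contains the proof of almost-everywhere locking.

## II. The Transverse System and Its Energy

For a vector $z$, let $z_{ij}:=z_i-z_j$. We write $\langle\cdot\rangle$ for the average over all oscillator indices and $\langle\cdot\rangle_j$ for the average over $j$. These averages include $j=i$, with $K^a_{ii}:=\alpha$. Positive constants $c$ and $C$ may change from line to line. Outside the appendix, they depend only on their subscripts.

The coupling terms in (1) sum to zero, so the mean phase decouples. We subtract it and assume that $\langle\phi_i\rangle=0$. We measure time in units of $1/\lambda$ and set

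$$M:=\frac{m\lambda^2}{\alpha},\quad D:=\frac\lambda\alpha,\quad b_a:=\frac{\beta_a}\lambda,\quad w_i:=\frac{\omega_i-\langle\omega_j\rangle}\alpha,\quad w:=\frac\Delta\alpha,\quad T(v):=\frac{\mathcal T(\lambda v)}\alpha.$$

Unless we say otherwise, we use

$$\lambda:=\min\{\alpha,\sqrt{\alpha/m},\beta_1,\dots,\beta_n\},\qquad \Delta_*:=\inf_{v\ge\lambda}\mathcal T(v),\qquad \Lambda:=\frac{\Delta_*}{\alpha}.$$

Then $M,D\le1\le b_a$ and $\Lambda\le T(1)\le5/4$. We consider three regimes:

- **(H)** Heavy oscillators: $\lambda=\sqrt{\alpha/m}$, so $M=1$.
- **(O)** Overdamped oscillators: $\lambda=\alpha$, so $D=1$.
- **(S)** One slow rate: $n=1$ and $\lambda=\beta_1$, so $b_1=1$.

For rules with one rate, these regimes cover all parameter values.

Let $v_i:=\dot\phi_i$, $k^a_{ij}:=K^a_{ij}/\alpha$, and $k_{ij}:=K_{ij}/\alpha$. In terms of the *lags* $\ell^a_{ij}:=k^a_{ij}-\cos\phi_{ij}$, the transverse system is

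$$M\dot v_i+Dv_i=w_i-F_i,\qquad \dot\ell^a_{ij}=-b_a\ell^a_{ij}+v_{ij}\sin\phi_{ij},\tag{5}$$

where $F_i:=\langle k_{ij}\sin\phi_{ij}\rangle_j$. As in [9], we use the order parameter $r\ge0$ of the doubled phases. We write $re^{2\mathrm i\psi}=\langle e^{2\mathrm i\phi_j}\rangle$ and $\theta_i:=\phi_i-\psi$. Then $F_i=g_i+f_i$, with

$$g_i:=\tfrac12\langle\sin2\phi_{ij}\rangle_j=\tfrac r2\sin2\theta_i,\qquad f_i:=\sum_ap_a\langle\ell^a_{ij}\sin\phi_{ij}\rangle_j .$$

Every solution has bounded velocities and accelerations, so a solution that locks converges to an equilibrium of (5). Additionally, every solution eventually enters the forward-invariant set

$$|k^a_{ij}|\le2\quad\text{for all }a,i,j.\tag{6}$$

By the symmetry of $k_{ij}$, every vector $z$ satisfies the first of the identities

$$\begin{aligned}M\langle z_{ij}\dot v_{ij}\rangle&=\langle z_{ij}(w_{ij}-Dv_{ij}-k_{ij}\sin\phi_{ij})\rangle,\\ \frac12\frac d{dt}\Big(\sum_ap_a(\ell^a_{ij})^2+\sin^2\phi_{ij}\Big)&=k_{ij}v_{ij}\sin\phi_{ij}-\sum_ap_ab_a(\ell^a_{ij})^2,\end{aligned}\tag{7}$$

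and the second follows directly from (5). Define

$$W_{ij}:=Mv_{ij}^2+\sum_ap_a(\ell^a_{ij})^2,\qquad d_{ij}:=Dv_{ij}^2+\sum_ap_ab_a(\ell^a_{ij})^2,\qquad H:=\tfrac12\langle W_{ij}\rangle-\tfrac14r^2 .$$

The energy $H$ extends the periodic part of the energy function in [9]. Because $\langle\sin^2\phi_{ij}\rangle=(1-r^2)/2$, taking $z=v$ in (7) gives

$$\dot H=\langle w_{ij}v_{ij}\rangle-\langle d_{ij}\rangle.\tag{8}$$

When we discuss one pair, we drop its indices and write $x:=\phi_{ij}$ and $u:=v_{ij}$. We split each lag into its steady response to rotation and a remainder:

$$\ell^a=\operatorname{Im}\big(h_a(u)e^{\mathrm ix}\big)+y^a,\qquad h_a(u):=\frac u{b_a+\mathrm iu}.$$

Direct calculation gives $|h_a'(u)|\le|h_a(u)/u|$ and

$$|\dot y^a+b_ay^a|\le\frac{b_a|\dot u|}{b_a^2+u^2},\qquad uT(u)=Du^2+\frac12\sum_ap_ab_a|h_a(u)|^2.\tag{9}$$

For $v>0$, the function $vT(v)$ increases and $T(v)/v$ decreases.

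## III. Dissipation During Phase Slips

In this section, we assume (6) and $w\le1$. Therefore, $|F_i|\le2$ and $|M\dot u+Du|\le5$. A *window* is a time interval $I$ of length $1$, which we translate to $[0,1]$ in the proofs. The *slip* and the *cost* of a pair on $I$ are

$$\sigma_{ij}:=\max_I\phi_{ij}-\min_I\phi_{ij},\qquad q_{ij}:=\int_Id_{ij}\,dt .$$

**Lemma 1.** *In regime (H), the following statements hold for all $\delta,\eta\in(0,1)$.*

*(a) If $\max_I|u|\ge\delta$, then $q\ge c_\delta T(1)$.*

*(b) We have $\sigma\le C_\eta+q/\big((1-\eta)\Lambda\big)$.*

*Proof.* Let $V:=\max_I|u|$.

(a) Because $|\dot u|\le5+V$, we have $V/2\le|u|\le V$ on a subinterval of length $V/(10+2V)$. There, $x$ moves monotonically by at least $V^2/(20+4V)$. It thus crosses at least $\max\{1,\lfloor V\rfloor\}\ge V/2$ consecutive arcs of length $\vartheta:=\delta^2/24$.

Let $J=[t_0,t_1]$ be the time interval of one crossing, so $|J|\le1/V$. From $\cos x=k^a-\ell^a$ and $\dot k^a=-b_a\ell^a$, we obtain

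$$\|\cos x-k^a(t_0)\|_{L^2(J)}\le(1+b_a/V)\,\|\ell^a\|_{L^2(J)} .$$

On any arc of length $\vartheta$, the $L^2$ distance from the cosine to the constants is at least $c_\delta$. Changing variables from $t$ to $x$ shows that the square of the left-hand side is at least $c_\delta/V$. Consequently,

$$b_a\int_J(\ell^a)^2\,dt\ge c_\delta\frac{b_aV}{b_a^2+V^2},\qquad \int_JDu^2\,dt\ge\frac{DV\vartheta}2 .$$

Summing over the rates and the crossings gives $q\ge c_\delta VT(V)\ge c_\delta\delta^2T(1)$.

(b) Because $\sigma\le V$, it suffices to consider large $V$. The inequality $|\dot u+Du|\le5$ then gives $V/4\le|u|\le V$ and $|\dot u|\le2V$ on $I$. Integration by parts yields

$$\Big|\int_IG(t)e^{\mathrm isx}\,dt\Big|\le\frac CV\Big(\max_I|G|+\int_I|\dot G|\,dt\Big),\qquad s\in\{1,2\},\tag{10}$$

for every smooth $G$.

Fix a rate, drop its index, and let $A:=|h(V)|$ and $\ell_*:=\operatorname{Im}(h(u)e^{\mathrm ix})$. On $I$, we have $A/4\le|h(u)|\le A$ and $|\frac d{dt}h(u)|\le8A$. Equation (9) implies that

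$$\ell=\ell_*+y(0)e^{-bt}+O(A/V).$$

From (10) and the bound $|\ell_*|\le A$, we get

$$\int_I\ell_*^2\,dt=\frac12\int_I|h(u)|^2dt+O\Big(\frac{A^2}V\Big),\qquad\Big|\int_I\ell_*e^{-bt}dt\Big|\le\frac{CA}{\max\{V,b\}}\le\frac{CA}{\sqrt{bV}} .$$

Because $b\ge1$, the $L^2(I)$ norm of $e^{-bt}$ is at least $c/\sqrt b$. The projection of $\ell_*$ onto $e^{-bt}$ therefore has norm at most $CA/\sqrt V$. Whatever the value of $y(0)$, it follows that $\|\ell\|_{L^2}\ge\|\ell_*\|_{L^2}-CA/\sqrt V$. We square, sum over the rates, and use (9) to obtain

$$q\ge(1-CV^{-1/2})\int_I|u|\,T(|u|)\,dt\ge(1-CV^{-1/2})\Lambda\sigma .$$

This proves (b). ∎

**Lemma 2.** *In regimes (O) and (S), we have $\sigma\le\delta+C_\delta q/\Lambda$ for all $\delta\in(0,1)$.*

*Proof.* In regime (O), $\sigma\le\sqrt q\le\delta+q/\delta$ and $\Lambda\le5/4$.

In regime (S), let $Y:=q/\sqrt D\ge q$. Then $\int_I|\ell u|\,dt\le Y/2$ and

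$$\max_I\ell^2\le\int_I(\ell^2+2|\ell\dot\ell|)\,dt\le4Y.$$

The function $G(x):=\int_0^x\sin^2s\,ds$ satisfies

$$\frac d{dt}\big(G(x)-\ell\sin x\big)=\ell\sin x-\ell u\cos x ,$$

so $G(x)$ varies by at most $5\sqrt Y+Y/2$ on $I$. Because $G$ is strictly increasing and $G(x+\pi)=G(x)+\pi/2$, we obtain $\sigma\le\delta/2+C_\delta(\sqrt Y+Y)\le\delta+C_\delta Y$. Finally, $\Lambda\le T(D^{-1/2})\le\frac32\sqrt D$. ∎

Let $\Gamma:=T(1)$ in regime (H) and $\Gamma:=\Lambda$ in the other two regimes. Lemmas 1(a) and 2 give

$$\min\{\sigma_{ij},1\}\le\delta+C_\delta q_{ij}/\Gamma.\tag{11}$$

We next show that an oscillator with a small cost is close to a zero of $g_i$.

**Lemma 3.** *In all three regimes, $\max_I|g_i|\le w+\delta+C_\delta\langle q_{ij}\rangle_j/\Gamma$ for all $\delta\in(0,1)$.*

*Proof.* Let $\chi(t):=30t^2(1-t)^2$, which has integral $1$. Integrating (5) by parts gives

$$\int_I\chi(F_i-F_j)\,dt=w_{ij}-\int_I(M\ddot\chi-D\dot\chi)\big(\phi_{ij}-\phi_{ij}(0)\big)\,dt .$$

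The left-hand side also has absolute value at most $4$, so its absolute value is at most $w+C\min\{\sigma_{ij},1\}$. We average over $j$ and use $\langle F_j\rangle=0$. We also have $f_i^2\le\langle d_{ij}\rangle_j$, and $g_i$ varies by at most $\langle\min\{\sigma_{ij},1\}\rangle_j$ on $I$. Therefore,

$$\max_I|g_i|\le w+C\langle\min\{\sigma_{ij},1\}\rangle_j+C\langle q_{ij}\rangle_j^{1/2}.$$

The claim follows from (11) and $\Gamma\le5/4$. ∎

## IV. Phase Locking of $N$ Oscillators

We now prove that, while the population is coherent, slips dissipate more energy than the intrinsic frequencies supply. The constants in this result do not depend on $N$ or on the rule.

**Theorem 1.** *Let $\rho,\eta\in(0,1)$. For a sufficiently small $c_{\rho,\eta}>0$, suppose that*

$$w\le\min\{(1-\eta)\Lambda,\ c_{\rho,\eta}T(1)\}\ \text{ in regime (H)},\qquad w\le c_{\rho,\eta}\Lambda\ \text{ in regime (O) or (S)}.$$

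*Then a solution converges to an equilibrium with $r\ge\rho$, and hence locks, if either of the following conditions holds:*

*(i) $r(t)\ge\rho$ for all large $t$;*

*(ii) $H(t_0)\le-\rho^2/4-\pi w$ at some time $t_0$ at which (6) holds.*

Because $\Lambda\le T(1)$, the single condition $\Delta\le c_\rho\Delta_*$ suffices in all three regimes. Condition (ii) covers, for example, all solutions that start at rest with zero lags and $r\ge2\rho$.

*Proof.* Lemma 1(b), with $\eta/2$ in place of $\eta$, and Lemma 2 show that on every window

$$w\sigma_{ij}\le C_\eta w+(1-\eta/2)q_{ij}.\tag{12}$$

We remove the term $C_\eta w$ by counting only completed quarter turns. At each of the times $t_0,t_0+1,\dots$, let $\nu_i$ be a multiple of $\pi/2$ that is nearest to $\theta_i$. (If $r=0$, we choose $\psi$ arbitrarily.) Then $|\nu_{ij}-\phi_{ij}|\le\pi/2$.

Consider a window between two consecutive such times, and suppose that $r\ge\rho$ at its start. Call oscillator $i$ *calm* if $\langle q_{ij}\rangle_j\le c_\rho\Gamma$. The quantity $re^{2\mathrm i\theta_i}=\langle e^{2\mathrm i\phi_{ij}}\rangle_j$ changes by at most $2\langle\min\{\sigma_{ij},1\}\rangle_j$ on the window. If $c_\rho$ and $w$ are small enough, then (11) and Lemma 3 give $r\ge\rho/2$ and $|g_i|\le\rho/20$ throughout the window whenever $i$ is calm. Thus $|\sin2\theta_i|\le1/5$, and $|\theta_i-\nu_i|\le1/8$ at both ends of the window.

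Call a pair *good* if both of its oscillators are calm and $\sigma_{ij}\le1$. For a good pair, $\nu_{ij}$ changes by at most $1+4/8<\pi/2$, so it does not change. For any other pair, it changes by at most $\sigma_{ij}+\pi$. By Markov's inequality and (11), the fraction of pairs that are not good is at most $C_\rho\langle q_{ij}\rangle/\Gamma$. Using (12), we obtain

$$w\big\langle|\nu_{ij}(t+1)-\nu_{ij}(t)|\big\rangle\le\Big(1-\frac\eta2+\frac{C_{\rho,\eta}w}\Gamma\Big)\langle q_{ij}\rangle\le\Big(1-\frac\eta4\Big)\langle q_{ij}\rangle .$$

Suppose that $r\ge\rho$ at the times $t_0,\dots,t_0+\tau-1$. We sum over the corresponding windows and integrate (8). Replacing $\phi_{ij}$ by $\nu_{ij}$ at the two endpoints costs at most $\pi w$, so

$$H(t_0+\tau)+\frac\eta4\int_{t_0}^{t_0+\tau}\langle d_{ij}\rangle\,dt\le H(t_0)+\pi w.\tag{13}$$

In case (i), this holds for all $\tau$ if $t_0$ is large. In case (ii), the inequality $H\ge-r^2/4$ and (13) show inductively that $r(t_0+\tau)\ge\rho$ for all integers $\tau\ge0$. In both cases, $\langle d_{ij}\rangle$ is integrable. Its derivative is bounded, so it tends to $0$. With phase differences taken modulo $2\pi$, the limit set of the solution is therefore a connected set of equilibria, one of which has $r\ge\rho$.

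An equilibrium with $r>0$ satisfies $\sin2\theta_i=2w_i/r$ and $r=\langle\cos2\theta_i\rangle$. Hence

$$r^2-\Big\langle\pm\sqrt{r^2-4w_i^2}\Big\rangle=0$$

for some choice of signs. The product of the left-hand sides over all choices of signs is a monic polynomial in $r$. There are thus finitely many equilibria with $r>0$, and the limit set is a single point. ∎

The next theorem removes the assumption of coherence. Its constant depends on $N$, but not on the mass or on the number of rates.

**Theorem 2.** *Let $\gamma,\eta\in(0,1)$. Suppose that regime (H) holds, that $T(1)\ge\gamma$, and that $w\le\min\{(1-\eta)\Lambda,\ c_{N,\gamma,\eta}\}$ for a sufficiently small $c_{N,\gamma,\eta}>0$. Then almost every solution locks, and its limit satisfies $|\sin\phi_{ij}|\le4w$ for all $i,j$.*

The limit thus consists of one tight cluster or of two tight clusters in anti-phase. We give the proof in Appendix A.

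## V. Demarcation of Locking and Drifting for a Fixed Number of Rates

For $N=2$, we label the oscillators so that $w_{12}=w$. The transverse system is

$$\dot x=u,\qquad M\dot u+Du=w-k\sin x,\qquad\dot k^a=b_a(\cos x-k^a).\tag{14}$$

It has no equilibria if $w>1/2$.

System (14) also occurs inside every larger network. Suppose that oscillators $2,\dots,N$ have the same frequency, phase, velocity, and coupling components to oscillator $1$. They then stay together, $\phi_1-\phi_2$ satisfies (14), and $r\ge1-2/N$.

To construct drifting solutions, we use the following consequence of (9). If $V\ge6$, then the inequalities

$$|y^a|<\frac{30}{b_a^2+V^2}\quad\text{for all }a\tag{15}$$

persist as long as $u\ge V/2$ and $|\dot u|\le6$. They imply that $|\ell^a|\le2$ and $|k^a|\le2$, because

$$k^a=\operatorname{Re}\Big(\frac{b_ae^{\mathrm ix}}{b_a+\mathrm iu}\Big)+y^a.\tag{16}$$

**Proposition 1.** *Consider any rule, and use $\lambda=\sqrt{\alpha/m}$. If $w>96\inf_{v\ge1}T(v)$, then a nonempty open set of solutions of (14) does not lock.*

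*Proof.* We may assume that $w\le1/2$. Because $T(6v)\le6T(v)$, there is a $V\ge6$ with $w>16T(V)$. In particular, $V<1/D$. Let $e:=\frac12(W+\sin^2x)$, so that $\dot e=wu-d$. Consider the nonempty open set on which (15) holds, $0<u<3/D$, and $2e>V^2$.

On its closure, $2e\le u^2+5$, so $u>V/2$. We also have $|\dot u|\le6$ there, with $\dot u<0$ when $u=3/D$. Where $2e=V^2$, we have $u\le V$ and $|\ell^a|\le2|h_a(V)|$. By (9), $d\le8VT(V)$ at such points, so $\dot e\ge wV/2-8VT(V)>0$. The set is therefore forward invariant, and its solutions rotate forever. ∎

**Theorem 3.** *There are universal constants $c,C>0$ with the following properties in regimes (H), (O), and (S).*

*(a) If $\Delta\le c\Delta_*$, then every solution of the two-oscillator system locks.*

*(b) If $\Delta\ge C\Delta_*$, then for every $N\ge2$ there are frequencies with spread $\Delta$ and a solution that does not lock and has $r\ge1-2/N$ at all times.*

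*For one rate $\beta$ and all $m,\alpha,\beta>0$, the ratio of $\Delta_*$ to*

$$\min\Big\{\alpha,\ \sqrt{\alpha\beta},\ \Big(1+\frac\alpha\beta\Big)\sqrt{\frac\alpha m}\Big\}\tag{17}$$

*lies between two positive universal constants.*

*Proof.* (a) We embed (14) in the system with $N=3$, where $r\ge1/3$, and apply Theorem 1.

(b) By the embedding above, it suffices to find a solution of (14) that does not lock. In regime (H), we use Proposition 1. In regime (O), $\Lambda\ge1$, so there are no equilibria.

In regime (S), $T(v)\ge Dv+1/(4v)\ge\sqrt D$ for $v\ge1$, so we may assume that $8\sqrt D\le w\le1/2$. Start at $x=0$ with

$$(u,k)\in\mathcal R:=\Big[\frac w{2D},\frac{3w}{2D}\Big]\times\Big[-\frac w4,\frac w4\Big].$$

While $|k|\le w/2$, the velocity stays in the first interval and $|\dot k|\le5/4$. Hence $x$ reaches $\pi$ within time $2\pi D/w\le w/8$, during which $k$ changes by less than $w/4$. Let $(u_1,k_1)$ be the state at $x=\pi$. The continuous map $(u,k)\mapsto(u_1,(k-k_1)/2)$ sends $\mathcal R$ into itself. Brouwer's theorem gives a point with $u_1=u$ and $k_1=-k$. By the symmetry $(x,k)\mapsto(x+\pi,-k)$ of (14), this solution rotates forever.

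It remains to verify (17). Up to universal factors, $\mathcal T(v)$ equals $(1+\alpha/\beta)v$ for $v\le\beta$ and $v+\alpha\beta/v$ for $v\ge\beta$. In regimes (O) and (S), its infimum over $v\ge\lambda$ has order $\alpha$ and $\sqrt{\alpha\beta}$, respectively, and this is the smallest entry in (17).

In regime (H), the interval $[\lambda,\beta]$ contributes the third entry, which is at most $2\alpha$. The interval $[\beta,\infty)$ contributes at least order $\sqrt{\alpha\beta}$, and it contributes exactly this order if $\alpha\ge\beta$. If $\alpha<\beta$, then the third entry is at most $2\sqrt{\alpha\beta}$. This gives (17) in every case. ∎

Solving (17) for $\alpha$ locates the region $\Omega_3$ of [9]. Let

$$\alpha_*:=\max\Big\{\Delta,\ \frac{\Delta^2}\beta,\ \min\big\{m\Delta^2,\ (m\beta^2\Delta^2)^{1/3}\big\}\Big\}.$$

All two-oscillator trajectories converge to equilibria if $\alpha\ge C\alpha_*$, and some do not if $\alpha\le c\alpha_*$. For fixed $\Delta$ and $\beta$, the threshold grows like $m^{1/3}$ as $m\to\infty$. With constant coupling, it grows like $m$.

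Each additional rate improves the exponent.

**Proposition 2.** *For $m\alpha\ge1$ and $n\ge1$,*

$$\frac cn\,\alpha(m\alpha)^{-1/(4n+2)}\le\sup_{\text{rules with }n\text{ rates}}\Delta_2\le C\alpha(m\alpha)^{-1/(4n+2)} .$$

*Proof.* Use $\lambda=\sqrt{\alpha/m}$ and let $X:=(m\alpha)^{1/(4n+2)}$, so that $D=X^{-(2n+1)}$.

For the lower bound, take $b_a=X^{2a-1}$ and $p_a=1/n$. Each $v\in[1,X^{2n}]$ is within a factor $X$ of some $b_a$, so $T(v)\ge1/(4nX)$. For larger $v$, we have $T(v)\ge Dv\ge1/X$. We then apply Theorem 3(a).

For the upper bound, consider any $n$ rates. One of the $n+1$ disjoint intervals $(X^{2j-1},X^{2j+1})$, with $0\le j\le n$, contains no $b_a$. For this $j$, we have $T(X^{2j})\le3/(2X)$, and we apply Proposition 1. ∎

## VI. The Optimal Learning Rule

In this section, $\lambda=\sqrt{\alpha/m}$ for every rule. Thus $M=1$ and $D=e^{-L}$, where $L:=\frac12\ln(m\alpha)$. Every rule satisfies the sum rule

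$$\int_0^\infty\big(T(v)-Dv\big)\frac{dv}v=\frac\pi4.\tag{18}$$

Learning therefore supplies a fixed total amount of drag. It has to cover the speeds from $1$ to $1/D$, which form an interval of logarithmic length $L$. We first show that a speed with too little drag traps an open set of solutions.

**Proposition 3.** *Fix $N\ge2$. As $L\to\infty$, we have $\Delta_N/\alpha\le(\pi/4+o(1))/L$ uniformly over all rules.*

*Proof.* We begin by choosing a speed at which $T$ is small and increasing. By (18), the integral of $T(e^s)$ over $s\in[8\ln L,\,L-2\ln L]$ is at most $\pi/4+L^{-2}$. Some $s_0$ in this interval thus has $T(e^{s_0})\le(\pi/4+o(1))/L$. Because $T(e^L)\ge1$, there is a first $s\in[s_0,L]$ at which $\frac d{ds}T(e^s)\ge L^{-3}$. The speed $V:=e^s$ satisfies

$$V\ge L^8,\qquad T(V)\le T(e^{s_0})+L^{-2}\le\frac{\pi/4+o(1)}L,\qquad T'(V)\ge\frac1{VL^3}.$$

Let $R:=V/L^4\ge L^4$. Every rule has $|T''(v)|\le v^{-2}$, so for large $L$,

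$$T'(v)\ge\frac1{2VL^3}\qquad\text{when }|v-V|\le R.\tag{19}$$

Choose $\omega_2=\dots=\omega_N$ and $w_{1j}=w:=T(V)$ for $j\ge2$. It suffices to find an open set of solutions that do not lock for these frequencies. Write $x_j:=\phi_{1j}$ and $u_j:=v_{1j}$. Let $\mathcal O$ be the open set on which $|u_j-V|<R$ for all $j\ge2$, the pairs $(1,j)$ satisfy (15), and the other pairs satisfy $|k^a_{ij}|<2$. On its closure, $|\dot u_j|\le3w+4\le6$. A solution can therefore leave $\mathcal O$ only where $|u_j-V|=R$ for some $j$.

Let $\kappa(u):=\sum_ap_ab_a/(b_a+\mathrm iu)$. Then $|\kappa|\le1$, $|\kappa'(u)|\le1/u$, and $T(u)=Du-\frac12\operatorname{Im}\kappa(u)$. On $\mathcal O$, equation (16) gives

$$Du_j+k_{1j}\sin x_j=T(u_j)+\tfrac12\operatorname{Im}\big(\kappa(u_j)e^{2\mathrm ix_j}\big)+O(V^{-2}).\tag{20}$$

Set $Y:=\sum_{j\ge2}(u_j-V)^2$ and

$$U:=\frac Y2+\frac12\sum_{2\le i<j}\big(W_{ij}+\sin^2\phi_{ij}\big)-\sum_{j\ge2}\frac{u_j-V}{4u_j}\operatorname{Re}\big(\kappa(u_j)e^{2\mathrm ix_j}\big).$$

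We apply (7) with $z=v-(V,0,\dots,0)$. The derivative of the first two terms of $U$ is

$$\sum_{j\ge2}(u_j-V)(w-Du_j-k_{1j}\sin x_j)-\sum_{2\le i<j}d_{ij}.$$

The derivative of the last term cancels the contribution of the oscillating term in (20), up to an error $O(N/V)$. By (19),

$$\dot U\le-\frac Y{2VL^3}+\frac{CN}V .$$

Because $v_{ij}=u_j-u_i$ for $i,j\ge2$, we also have $Y/2-N\le U\le NY+5N^2$.

Let $L$ be large in terms of $N$. Then $U\le R^2/4$ implies that $Y<R^2$. Moreover, $U=R^2/4$ implies that $Y\ge L^8/(8N)$ and hence that $\dot U<0$. The open set $\mathcal O\cap\{U<R^2/4\}$ is thus forward invariant. It contains the points of $\mathcal O$ with $Y=0$, and oscillator $1$ drifts forever on it. ∎

To attain this bound, we spread the drag evenly on a logarithmic scale and reserve a small weight for the slowest slips. Given $\varepsilon\in(0,1/3)$, let $n:=\lceil L/\varepsilon\rceil$ and use the $n+1$ rates

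$$\beta_a=e^{a\varepsilon}\sqrt{\alpha/m}\quad(0\le a\le n),\qquad p_0=\varepsilon,\qquad p_1=\dots=p_n=\frac{1-\varepsilon}n.\tag{21}$$

This rule does not depend on $N$ or on the frequencies.

**Theorem 4.** *Equation (3) holds for each fixed $N\ge2$. Moreover, suppose that*

$$\Delta\le(1-3\varepsilon)\frac{\pi\alpha}{2\ln(m\alpha)} .$$

*Then the rule (21) has the following properties.*

*(a) If $m\alpha\ge C_{N,\varepsilon}$, then almost every solution locks, and its limit satisfies $|\sin(\phi_i-\phi_j)|\le4\Delta/\alpha$ for all $i,j$.*

*(b) If $\rho\in(0,1)$ and $m\alpha\ge C_{\rho,\varepsilon}$, then for every $N$, each solution with $r(t)\ge\rho$ for all large $t$ locks.*

*Proof.* The rule (21) is in regime (H), and

$$T(e^s)=e^{s-L}+\frac\varepsilon4\operatorname{sech}s+\frac{1-\varepsilon}{4n}\sum_{a=1}^n\operatorname{sech}(s-a\varepsilon).$$

In particular, $T(1)\ge\varepsilon/4$. If $0\le s\le\frac12\ln L$ or $s\ge L-\frac12\ln L$, then the first two terms give $T(e^s)\ge\varepsilon/(4\sqrt L)$.

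The function $\operatorname{sech}$ is unimodal, with maximum $1$ and integral $\pi$. Therefore,

$$\varepsilon\sum_{a\in\mathbb Z}\operatorname{sech}(s-a\varepsilon)\ge\pi-\varepsilon .$$

For the remaining values of $s\ge0$, the terms with $a\notin\{1,\dots,n\}$ contribute $O(L^{-1/2})$ to the left-hand side. Because $n\varepsilon/L\to1$, we conclude that $\Lambda\ge(1-2\varepsilon)\pi/(4L)$ for large $L$.

Our assumption on $\Delta$ now gives $w\le(1-\varepsilon)\Lambda$. Additionally, $w\to0$ as $L\to\infty$, whereas $T(1)\ge\varepsilon/4$. Theorem 2 gives (a), and Theorem 1 gives (b). Because $\varepsilon$ is arbitrary, (a) and Proposition 3 imply (3). ∎

## VII. Conclusions

We studied the competition between inertia and Hebbian learning in an all-to-all Kuramoto model. The drag curve of a single pair determines, up to constants, when two oscillators with the standard rule always lock. It also guarantees the locking of coherent populations of any size. For two heavy oscillators, the best pull-in range improves from order $\alpha(m\alpha)^{-1/2}$ with constant coupling to $\alpha(m\alpha)^{-1/6}$ with one rate and $\alpha(m\alpha)^{-1/10}$ with two rates. With arbitrarily many rates and any fixed $N$, it is asymptotic to $\pi\alpha/(2\ln(m\alpha))$.

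Several questions remain. Our almost-everywhere result for the optimal rule requires $m\alpha$ to be large in terms of $N$, and we do not know the best such requirement. We located the boundary of $\Omega_3$ only up to constants, so we have not settled the conjecture in [9] that it is a single curve. It is also natural to consider unequal masses, sparse networks, and nonlinear learning rules, which need not obey the sum rule (18).

## Appendix A: Proof of Theorem 2

Constants in this appendix may depend on $N$, $\gamma$, and $\eta$. We choose $\delta$ small, then $\rho$ small in terms of $\delta$, and then the upper bound on $w$ small in terms of $\rho$. The mean phase decouples and the passage from coupling strengths to lags is a diffeomorphism, so it suffices to study null sets for (5).

**Step 1: Exceptional solutions are slow and incoherent.** Consider a solution that does not converge to an equilibrium with $r\ge\rho$. We claim that, for all large $t$,

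$$r\le\delta,\qquad|v_{ij}|\le\delta,\qquad|\ell^a_{ij}|\le\delta\quad\text{for all }a,i,j.\tag{22}$$

We first show that, for $\varepsilon\in(0,1)$,

$$\max_IW_{ij}\ge\varepsilon\quad\Longrightarrow\quad q_{ij}\ge c_\varepsilon.\tag{23}$$

If $\max_I|u|\ge\varepsilon/20$, this follows from Lemma 1(a). Otherwise, let $Y:=\sum_ap_a(\ell^a)^2$. Then $Y\le d$ and $|\dot Y|\le2d+6|u|$, so $\max_IW\le3q+7\varepsilon/20$. This proves (23).

By Theorem 1(ii), our solution eventually has $H\ge-\rho^2$. Equations (8) and (12) give

$$H(t+1)\le H(t)+Cw-\tfrac\eta2\langle q_{ij}\rangle.\tag{24}$$

If $H(t)\ge\rho^2$, then some pair has $W_{ij}(t)\ge2\rho^2$. For small $w$, (23) and (24) then show that $H$ drops by a fixed amount on the next window. Consequently, $H\le\rho^2+Cw\le2\rho^2$ at all large integer times.

Equation (24) now gives $\langle q_{ij}\rangle\le8\rho^2/\eta$ on the windows between these times. By (23), all $W_{ij}$ are eventually as small as we wish if $\rho$ is small enough. This bounds the velocities. It also bounds $r$, because $r^2=2\langle W_{ij}\rangle-4H\le2\langle W_{ij}\rangle+4\rho^2$. Finally, (5) and $b_a\ge1$ give $\limsup|\ell^a_{ij}|\le\limsup|v_{ij}|$. This proves (22).

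**Step 2: A cone inequality.** Let $\mathcal C$ be the closed set of initial conditions for which (22) holds for all $t\ge0$. We regard the phases as real vectors in the mean-zero subspace $E\subset\mathbb R^N$, with inner product $\xi\cdot\xi':=\langle\xi_i\xi_i'\rangle$. For symmetric arrays, we use the inner product $\frac12\langle\zeta_{ij}\zeta'_{ij}\rangle$.

Define $(S\xi)_{ij}:=\xi_{ij}\sin\phi_{ij}$ and the symmetric operator $P:=-\partial g/\partial\phi$. Then $f=\sum_ap_aS^*\ell^a$, and

$$\xi\cdot P\xi=-\tfrac12\langle\xi_{ij}^2\cos2\phi_{ij}\rangle=|\langle\xi_je^{2\mathrm i\phi_j}\rangle|^2-r\langle\xi_i^2\cos2\theta_i\rangle .$$

On $E$, it follows that

$$\|S\|,\|P\|\le1,\qquad S^*S=\tfrac12(1+P),\qquad P\ge-r,\qquad\operatorname{tr}P=1-Nr^2.\tag{25}$$

Let $(\xi,\upsilon,\zeta^a)$ be either the difference of $(\phi,v,\ell^a)$ between two solutions in $\mathcal C$ or a solution of the variational equation along one of them. In both cases,

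$$\begin{aligned}\dot\xi&=\upsilon,\\ \dot\upsilon&=-D\upsilon+\bar P\xi-\sum_ap_aS^*\zeta^a+O(\delta|\xi|),\\ \dot\zeta^a&=-b_a\zeta^a+S\upsilon+O(\delta|\xi|).\end{aligned}$$

Here we evaluate $S$ on the first solution, and $\bar P$ is the average of $P$ on the segment between the two phase vectors. In the variational case, $\bar P=P$. The time derivatives of $S$ and $\bar P$ are $O(\delta)$. We also have

$$\xi\cdot\bar P\xi\ge-C\sqrt\delta\,|\xi|^2.\tag{26}$$

If $|\xi|\le\sqrt\delta$, this follows from (25) and the Lipschitz continuity of $P$. For a larger difference of two solutions, $-\bar P\xi$ is the difference of two values of $g$, so $|\bar P\xi|\le\delta\le\sqrt\delta|\xi|$. In the variational case, (26) is immediate from (25).

Define

$$|\zeta|^2:=\sum_ap_a|\zeta^a|^2,\qquad A:=D+\sum_a\frac{p_a}{b_a}S^*S,\qquad z:=\upsilon-\sum_a\frac{p_a}{b_a}S^*\zeta^a .$$

Because $D+\sum_ap_a/b_a\ge T(1)$, we have $\gamma/3\le A\le2$. Furthermore, $|z-\upsilon|\le|\zeta|$ and $\dot z=-A\upsilon+\bar P\xi+O(\delta(|\xi|+|\zeta|))$. The quadratic form

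$$Q:=\tfrac12\xi\cdot(A+\bar P)\xi+\xi\cdot z-\tfrac12|\upsilon|^2-\tfrac12|\zeta|^2$$

satisfies, for small $\delta$,

$$c|\xi|^2-C(|\upsilon|^2+|\zeta|^2)\le Q\le\tfrac52|\xi|^2.\tag{27}$$

Differentiating it gives

$$\dot Q=\xi\cdot\bar P\xi+\upsilon\cdot z+D|\upsilon|^2+\sum_ap_ab_a|\zeta^a|^2+O\big(\delta(|\xi|^2+|\upsilon|^2+|\zeta|^2)\big).$$

The second and fourth terms sum to at least $\frac12(|\upsilon|^2+|\zeta|^2)$. Using (26) and the lower bound in (27), we obtain

$$\dot Q\ge\max\{\xi\cdot\bar P\xi,0\}-C\sqrt\delta\,Q.\tag{28}$$

In particular, if $Q(0)>0$, then $Q(t)>0$ and $\xi(t)\ne0$ for all $t\ge0$.

**Step 3: The set $\mathcal C$ has measure zero.** Fix the initial velocities and lags, and let $\Phi_t:E\to E$ send $\phi(0)$ to $\phi(t)$. Let $\mathcal C'$ be the set of initial phases in a fixed ball that give points of $\mathcal C$. Two distinct points of $\mathcal C'$ have $Q(0)>0$ by (27), so $\Phi_t$ is injective on $\mathcal C'$.

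At a point of $\mathcal C'$, consider the variational solutions with $\upsilon(0)=0$ and $\zeta(0)=0$. Their values of $Q(t)$ define a positive-definite quadratic form $Q_t$ in $\xi(0)\in E$, and the derivative $\Phi_t'$ is invertible. The derivative of $\ln\det Q_t$ is the sum of $\dot Q$ over any $Q_t$-orthonormal basis.

By (25), the largest eigenvalue of $P$ is at least $1/(2N)$. We choose the first basis vector so that its $\xi(t)$ is a corresponding eigenvector. By (27), this vector has $|\xi(t)|^2\ge2/5$. Equation (28) then gives

$$\frac d{dt}\ln\det Q_t\ge\frac1{5N}-C\sqrt\delta\ge\frac1{10N}.$$

Using (27) again, we find that $|\det\Phi_t'|\ge ce^{t/(20N)}$ on $\mathcal C'$. By injectivity, the volume of $\Phi_t(\mathcal C')$ is at least $ce^{t/(20N)}$ times the volume of $\mathcal C'$. However, (22) confines $\Phi_t(\mathcal C')$ to a ball whose radius grows linearly in $t$. Hence $\mathcal C'$ is null, and so is $\mathcal C$ by Fubini's theorem.

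The preimages of $\mathcal C$ under the flow at integer times are also null. By Step 1, almost every solution converges to an equilibrium with $r\ge\rho$.

**Step 4: The limiting clusters.** There are finitely many equilibria with $r\ge\rho$ modulo $2\pi$. Suppose that one of them has $\cos2\theta_i\le0$ for some $i$. Then $P_{ii}=1/N-r\cos2\theta_i>0$. Because $P$ annihilates constants, it has a positive eigenvalue on $E$. The symmetric operator

$$s^2+Ds+\sum_a\frac{p_as}{s+b_a}S^*S-P$$

thus has a negative eigenvalue at $s=0$ and is positive definite for large $s$. It is singular at some $s>0$, and this $s$ is an eigenvalue of the linearization of (5). By the center-stable manifold theorem [21], an equilibrium with a positive eigenvalue attracts only a null set.

Almost every limit therefore has $\cos2\theta_i>0$ for all $i$. For $w\le\rho/4$, the equation $\sin2\theta_i=2w_i/r$ gives $\cos2\theta_i\ge\sqrt3/2$, so $r\ge\sqrt3/2$. Consequently, $|\sin\theta_i|=|w_i|/(r|\cos\theta_i|)\le2w$ and $|\sin\phi_{ij}|\le4w$. ∎
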